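# Moment Alignment for Deep Networks: The Order Needed for Transfer Is Quadratic in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Many domain generalization (DG) methods align feature moments or loss derivatives across domains. Existing guarantees for neural predictors are either local and limited to mixtures of the sources, or require an order of alignment that grows with the width. We determine, up to logarithmic factors, how many moments a deep network needs. Suppose the source density is at most a constant times a strongly log-concave density, and let the target be arbitrary. Aligning moments up to order $N$ then makes the two risks of every normalized depth-$D$ network agree within $\tilde O(D/\sqrt N)$, in every dimension and at every width. A one-sided inequality between moment matrices already gives a target error bound, which extends transfer guarantees beyond the convex hull of the sources. A lattice construction shows that the rate is optimal in both $D$ and $N$, so accuracy $\varepsilon$ requires order $\tilde\Theta(D^2/\varepsilon^2)$. Under subgaussian tails alone, the order must be exponential in the depth. Finally, checking moments is a near-optimal way to certify transfer among statistical query algorithms.

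**Table 1: Comparison with earlier guarantees from aligned moments or derivatives.**

| | Chen et al. (2025) | Chandrasekaran et al. (2025) | Klivans et al. (2026) | **This paper** |
|---|---|---|---|---|
| Predictors | heads near an optimum | Lipschitz networks of width $m$ | concepts of intrinsic dimension $m$ | **depth $D$, any width** |
| Source | strongly convex risk | strictly subexponential | strictly subexponential | log-concave envelope |
| Target outside the convex hull | No | Yes | Yes | **Yes** |
| Order for error $\varepsilon$ | not quantified | polynomial in $m,1/\varepsilon$ | polynomial in $m,1/\varepsilon$ | $\boldsymbol{\tilde\Theta(D^2/\varepsilon^2)}$ |

## 1 Introduction

A predictor trained on a few source domains is often deployed on a target domain with a different distribution. A common response is to make selected statistics agree across domains. CORAL aligns feature covariances (Sun and Saenko, 2016), Fishr aligns gradient variances (Rame et al., 2022), and Hemati et al. (2023) align gradients and Hessians.

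Chen et al. (2025) view these methods as forms of *moment alignment*. They bound the transfer measure of Zhang et al. (2021) by differences of loss derivatives up to order $N$. Their bound concerns a strongly convex loss near one classifier head, has an unquantified remainder, and assumes that the target is a mixture of the sources. They ask whether this assumption can be relaxed, and what higher-order alignment gains and costs.

Behind these questions is a basic one. If two domains agree on their moments up to order $N$, how differently can a deep network behave on them? Approximating each activation by a polynomial multiplies degrees from layer to layer, so the resulting order is exponential in the depth. Approximating the whole network as a Lipschitz function of its first layer gives an order polynomial in the width. We show that both costs can be avoided.

Our main contributions are:

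- *Transfer bound for deep networks.* Alignment up to order $N$ moves the distribution of every normalized depth-$D$ network by at most $\tilde O(D/\sqrt N)$, whatever the dimension and width (Theorem 1). The target may be singular with respect to the source.
- *Beyond the convex hull.* It suffices that the target's moment matrix be dominated by a combination of the sources' moment matrices (Corollary 1). The bound is global and covers the classification error.
- *Matching lower bound.* The rate is optimal up to logarithms, already for a Gaussian source (Theorem 2). Below the critical order, a network can be 98% accurate on the source and at most 1% accurate on a perfectly aligned target.
- *Cost of certification.* In dimension $d$, certifying transfer from a Gaussian source has statistical query complexity $d^{\tilde\Theta(D^2/\varepsilon^2)}$, and an eigenvalue test on moments attains it (Theorem 3).

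Related work is discussed in Appendix D.

## 2 Preliminaries

A domain is a distribution of pairs $(x,y)\in\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is finite. The vector $x$ may be a raw input or the output of a fixed encoder. Unlabeled data correspond to $|\mathcal Y|=1$. The risk of a predictor $h$ is $\mathcal L_\mu(h)=\mathbb E_\mu\,\ell(h(x),y)$.

We write $\gamma_d$ for the standard Gaussian measure and $G$ for a standard Gaussian vector. The letters $C,c$ denote positive universal constants that may change between occurrences. A tilde hides logarithmic factors in $D$, $N$ and $1/\varepsilon$.

### 2.1 Transfer Measures

**Definition 1 (transfer measures; Zhang et al., 2021).** For a class $\Gamma$ of predictors, let $\mathcal L^*_\mu=\inf_{h\in\Gamma}\mathcal L_\mu(h)$. The one-sided and realizable transfer measures are
$$\mathrm T_\Gamma(\mu\|\nu)=\sup_{h\in\Gamma}\big[\mathcal L_\nu(h)-\mathcal L_\nu^*-(\mathcal L_\mu(h)-\mathcal L_\mu^*)\big],\qquad \mathrm T^{\rm r}_\Gamma(\mu,\nu)=\sup_{h\in\Gamma}|\mathcal L_\nu(h)-\mathcal L_\mu(h)|.$$

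By definition, $\mathrm T_\Gamma\le2\,\mathrm T^{\rm r}_\Gamma$.

### 2.2 Approximate Moment Alignment

Two domains are *aligned up to order $N$* if they agree on $\mathbb E[x^\beta\mathbf 1\{y=y_0\}]$ for all monomials $x^\beta$ of degree at most $N$ and all labels $y_0$. This is a form of derivative matching. For even $N$, the $N$-th derivative of the logistic loss at the zero head is a nonzero multiple of $(1,x)^{\otimes N}$, whose entries are exactly these monomials.

**Definition 2 (moment ratio).** For finite measures $\mu,\nu$, let $\rho_N(\nu\|\mu)\in[0,\infty]$ be the least $\rho$ such that
$$\int q^2\,d\nu\le\rho\int q^2\,d\mu$$
whenever each $q(\cdot,y)$ is a polynomial of degree at most $N/2$.

Let $\Phi(x,y)$ list the functions $x^\beta\mathbf 1\{y=y_0\}$ of degree at most $N/2$, and put $\mathbf H_N(\mu)=\int\Phi\Phi^\top d\mu$. Then $\rho_N$ is the least $\rho$ with $\mathbf H_N(\nu)\preceq\rho\,\mathbf H_N(\mu)$. Since $\mathbf H_N$ is the Hessian of the squared loss for a linear head on $\Phi$, the moment ratio is a one-sided Hessian matching criterion. It equals $1$ for aligned domains and never exceeds $\|d\nu/d\mu\|_\infty$.

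### 2.3 Deep Predictors

**Definition 3 (normalized networks).** Let $\mathcal F_0=\{x\mapsto a\cdot x+b:\|a\|_2\le1\}$. The class $\mathcal F_{l+1}$ consists of all functions of the following two kinds, with $f_j\in\mathcal F_l$:

- finite sums $b+\sum_j v_jf_j$ of any length, where $\sum_j|v_j|\le1$;
- gates $\sigma(f_1,f_2)$, where $|\sigma(u)-\sigma(u')|\le\|u-u'\|_\infty$ on $\mathbb R^2$.

For a function of $(x,y)$, we write $f\in\mathcal F_D$ if $f(\cdot,y)\in\mathcal F_D$ for each $y$.

The classes increase with $l$ and are closed under negation and addition of constants. The gates include ReLU, tanh, max and min.

Consider a standard $L$-layer network with $1$-Lipschitz activations. Each of its outputs lies in $\lambda\mathcal F_{2L}$, where $\lambda$ is the largest $\ell_2$ row norm of the first weight matrix times the product of the largest $\ell_1$ row norms of the others. Skip connections are allowed, and max-pooling over $m$ units adds $\lceil\log_2m\rceil$ levels.

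### 2.4 Nature of Distribution Shift

We assume no causal model and no particular type of shift. The target enters only through its moment ratio, and our one structural assumption concerns the source.

A probability density $e^{-V}$ is *1-strongly log-concave* if $V(x)-\|x\|^2/2$ is convex, with the value $+\infty$ allowed.

**Assumption 1 (log-concave envelope).** The $x$-marginal of $\mu$ is at most $e^\kappa\pi$, for some $\kappa\ge0$ and some 1-strongly log-concave probability measure $\pi$.

The source itself need not be log-concave, smooth or unimodal, and its labels are unrestricted. Any subpopulation of $\pi$ with probability at least $e^{-\kappa}$ qualifies. So does a mixture of $m$ unit-covariance Gaussians with means of norm at most $R$, once $x$ is divided by $\sqrt2$. In that case $\kappa\le(m+R^2)/2$, by comparison with $\mathcal N(0,I+P)$, where $P$ projects onto the span of the means.

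Write $P_sg(x)=\mathbb E\,g(x+\sqrt s\,G)$ and $\pi_s=\pi*\mathcal N(0,sI)$. Let $\Pi_k$ be the orthogonal projection in $L^2(\pi)$ onto polynomials of degree at most $k$.

**Proposition 1 (approximation of smoothed functions).** For 1-strongly log-concave $\pi$, $s>0$ and $g\in L^2(\pi_s)$,
$$\|(I-\Pi_k)P_sg\|_{L^2(\pi)}\le(1+s)^{-(k+1)/2}\|g\|_{L^2(\pi_s)}.$$

This estimate is not a contribution of this paper. Gaussian-rate approximation was announced by Bizeul and Klartag; see arXiv:2612.44755 and Appendix H of arXiv:2612.27425. We include a proof of the form we use, based on Klartag and Putterman (2021).

## 3 Theory of Moment Alignment for Deep Networks

We first compare the distributions of a network on two domains (Section 3.1) and derive bounds on the target error and the transfer measure (Section 3.2). We then show that the rate is optimal (Section 3.3) and that tail bounds cannot replace Assumption 1 (Section 3.4). Appendices A, B and C prove the propositions, theorems and corollaries, in that order.

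### 3.1 Moment Alignment under the Envelope Assumption

**Theorem 1 (moment alignment for deep networks).** Let $\mu$ satisfy Assumption 1, let $D\ge1$ and $0<\delta\le1/2$, and put
$$w=D\log N+\kappa+\log(|\mathcal Y|/\delta),\qquad\Delta=\frac{Cw}{\sqrt N}.$$
If $N\ge Cw$, then for every finite measure $\nu$, every $f\in\mathcal F_D$ and every $t\in\mathbb R$,
$$\nu(f>t+\Delta)\le\rho_N(\nu\|\mu)\,\big(\mu(f>t)+\delta\big).$$

Up to the margin $\Delta$, the moment ratio thus acts as a density ratio for all depth-$D$ networks at once. The statement is deterministic, so $\nu$ may be an empirical distribution and $f$ may be trained on it.

The proof does not compose polynomial approximations. It fixes one operator, $U=\Pi_kP_s$, that turns functions into polynomials. If $g$ is supported in a halfspace, then $Ug$ is exponentially small beyond that halfspace, and the moment ratio carries this property to the target. We then show that the same property holds for sublevel sets of networks. Each layer multiplies the leakage by $N^{O(1)}$ and leaves the degree unchanged. The initial leakage is $e^{-c\Delta\sqrt N}$, so a margin of order $D\log N/\sqrt N$ absorbs all $D$ layers.

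### 3.2 Bounding Target Error and Transfer Measure

Let $\Gamma$ be any set of classifiers $h=(h_y)_{y\in\mathcal Y}$ with logits in $\lambda\mathcal F_D$, and let $\ell$ be the cross-entropy loss. The margin of $h$ is $\mathrm{mar}_h(x,y)=h_y(x)-\max_{y'\ne y}h_{y'}(x)$. Put
$$\bar w=(D+\log|\mathcal Y|)\log N+\kappa,\qquad\varepsilon_N=\frac{C\lambda\bar w}{\sqrt N}.$$
Throughout this subsection we assume $N\ge\max\{2,C\bar w\}$.

**Corollary 1 (target error bound beyond the convex hull).** Let the sources $\mu_1,\dots,\mu_K$ satisfy Assumption 1 with a common $\pi$ and $\kappa$. Suppose the target $\nu$ satisfies $\mathbf H_N(\nu)\preceq\rho\sum_i\alpha_i\mathbf H_N(\mu_i)$ for a probability vector $\alpha$. Then every $h\in\Gamma$ satisfies
$$\mathcal L_\nu(h)\le\rho\Big(\sum_i\alpha_i\mathcal L_{\mu_i}(h)+\varepsilon_N\Big),\qquad \nu(\mathrm{mar}_h\le0)\le\rho\Big(\sum_i\alpha_i\,\mu_i(\mathrm{mar}_h<\varepsilon_N)+\frac1N\Big).$$

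A mixture of the sources meets the hypothesis with $\rho=1$. So does any distribution that merely shares its first $N$ moments with such a mixture. The best $\rho$ is the value of a semidefinite program in the variables $\rho\alpha_i$.

**Corollary 2 (upper bound on transfer measure).** Suppose $\mu$ satisfies Assumption 1 and $\nu$ is aligned with $\mu$ up to order $N$. Then $|\mathbb E_\nu f-\mathbb E_\mu f|\le C\bar w/\sqrt N$ for all $f\in\mathcal F_D$, and
$$\mathrm T_\Gamma(\mu\|\nu)\le2\,\mathrm T_\Gamma^{\rm r}(\mu,\nu)\le2\varepsilon_N.$$

Neither corollary needs convexity in the parameters, an invariant optimal predictor, or closeness to an optimum. Suppose further that both domains are labeled by one real-valued network $h^*\in\lambda\mathcal F_D$. Then unlabeled moments suffice, because $|h-h^*|/(2\lambda)\in\mathcal F_{D+1}$ for all $h\in\lambda\mathcal F_D$.

### 3.3 Optimality of the Rate

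Below, $D_0$ is a sufficiently large universal constant.

**Theorem 2 (lower bound).** Let $N\ge D\ge D_0$, $d\ge D$ and $\Delta=cD/(\sqrt N\log D)$. There are a distribution $\nu$ aligned with $\gamma_d$ up to order $N$ and a network $f\in\mathcal F_D$ with values in $[0,\Delta]$ such that
$$\gamma_d(f=\Delta)\ge0.99,\qquad\nu(f=0)\ge0.99.$$
With $O(\log N)$ additional levels, max and min gates suffice.

Let $\mathrm{Gap}(D,N)$ be the supremum of $|\mathbb E_\nu f-\mathbb E_{\gamma_d}f|$ over all $d$, all $f\in\mathcal F_D$, and all $\nu$ aligned with $\gamma_d$ up to order $N$.

**Corollary 3 (sharp order of alignment).** Let $D\ge D_0$.

(i) If $N\ge2$ and $N\ge CD\log N$, then
$$\frac{c\,D}{\sqrt N\log D}\le\mathrm{Gap}(D,N)\le\frac{C\,D\log N}{\sqrt N}.$$

(ii) Let $\varepsilon\le c$ and $N\le c\,(D/(\varepsilon\log D))^2$. There are a source with Gaussian features and a target, aligned up to order $N$ and with the same rule for labels $y\in\{\pm1\}$, for which some $h\in\mathcal F_{D+1}$ has $yh(x)\ge\varepsilon$ on 98% of the source and $yh(x)<0$ on 99% of the target.

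Higher orders therefore give a guarantee that gradient and Hessian matching of the features cannot give. Up to logarithms, doubling the depth at a fixed normalized margin requires four times the order.

### 3.4 Moment Alignment without the Envelope Assumption

**Proposition 2 (tail bounds are not enough).** For every $D\ge1$ there are distributions $\mu_+,\mu_-$ aligned up to order $2^D-1$, and $f\in\mathcal F_D$, such that $f=\pm1$ almost surely under $\mu_\pm$. Both distributions satisfy $\Pr(|a\cdot x|>t)\le4e^{-t^2/2}$ for all unit vectors $a$ and all $t>0$.

No argument that uses only subgaussian tails can therefore give an order polynomial in the depth and free of the width.

## 4 Certifying Transfer

One might hope for a much cheaper test than comparing $d^N$ moments. We rule this out for statistical query (SQ) algorithms. Such an algorithm submits functions $Q:\mathbb R^d\to[-1,1]$ and receives $\mathbb E_\nu Q$ up to an adversarial error $\tau$, called the tolerance.

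A *$(D,\varepsilon)$-certifier* is an SQ algorithm that does each of the following with probability at least $2/3$:

- it accepts $\nu=\gamma_d$;
- it rejects $\nu$ if $|\mathbb E_\nu f-\mathbb E_{\gamma_d}f|>\varepsilon$ for some $[0,1]$-valued $f\in\mathcal F_D$.

**Theorem 3 (cost of certification).** Fix $D\ge D_0$ and $0<\varepsilon\le c$.

(i) For $d\ge2$, an eigenvalue test on a moment matrix is a $(D,\varepsilon)$-certifier whose running time, number of queries and inverse tolerance are $d^{\tilde O(D^2/\varepsilon^2)}$.

(ii) For all large $d$, every $(D,\varepsilon)$-certifier makes at least $e^{c\sqrt d}$ queries or uses tolerance at most $d^{-cD^2/(\varepsilon\log D)^2}$.

## 5 Limitations and Future Directions

When no target data are available, a bound on the moment ratio is an assumption, although it is weaker than membership in the convex hull. We do not show that training an encoder on the sources enforces it.

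The scale $\lambda$ is a product of layer norms and can be large in practice. The bounds are most informative for norm-constrained architectures such as those of Anil et al. (2019). The constants are not optimized, and we report no experiments.

The two sides of Corollary 3(i) differ by a factor $\log N\log D$. The lower bound uses very wide networks, and we do not know the optimal order for deep narrow ones. The optimal dependence on $\kappa$ is also open.

## 6 Conclusions

For sources with a log-concave envelope, moment alignment controls all normalized depth-$D$ networks at the rate $\tilde\Theta(D/\sqrt N)$. Dimension and width do not affect this rate, and the target need not be a mixture of the sources. The resulting order $\tilde\Theta(D^2/\varepsilon^2)$ is also the exponent of the SQ cost of certifying transfer.

## A Proof of Propositions

Translations preserve $\mathcal F_D$ and the moment ratio, so we assume throughout that $\pi$ has mean zero.

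**Proof of Proposition 1.** The adjoint of $P_s:L^2(\pi_s)\to L^2(\pi)$ is the contraction
$$Q_sh(z)=\mathbb E[h(X)\mid X+\sqrt s\,G=z],\qquad X\sim\pi.$$
By duality and density, it suffices to prove $\|Q_sh\|^2\le(1+s)^{-k-1}\|h\|^2$ for nonzero $h=(I-\Pi_k)\varphi$ with $\varphi$ bounded. Put
$$h_s=Q_sh,\qquad a(s)=\int h_s^2\,d\pi_s,\qquad b(s)=\int\|\nabla h_s\|^2\,d\pi_s.$$
Gaussian convolution is injective, so $a(s)>0$.

Write $e^{-V_s}$ for the density of $\pi_s$, and let $L_su=\operatorname{div}\nabla u-\nabla V_s\cdot\nabla u$. The function $h$ grows polynomially and the density of $\pi$ is $O(e^{-\|x\|^2/4})$. Hence $h$ meets the decay hypothesis of Klartag and Putterman (2021). Their Proposition 2.3 and equations (32)–(34) give
$$a'=-b,\qquad b'=-\int(L_sh_s)^2d\pi_s-\int\langle\nabla^2V_s\nabla h_s,\nabla h_s\rangle\,d\pi_s,\qquad b^2\le a\int(L_sh_s)^2d\pi_s.$$

The Brascamp–Lieb inequality bounds the conditional covariance of $X$ given $z$ by $\frac s{1+s}I$. Therefore
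$$\nabla^2V_s(z)=\frac Is-\frac{\mathrm{Cov}(X\mid z)}{s^2}\succeq\frac I{1+s}.$$
It follows that $(b/a)'\le-(b/a)/(1+s)$, so $(1+s)b/a$ is nonincreasing. Equivalently, $\log a$ is a convex function of $\log(1+s)$.

Next let $e_z(x)=\exp(z\cdot x/s-\|x\|^2/2s)$. Jensen's inequality gives $\int e_z\,d\pi\ge\exp(-\mathbb E\|X\|^2/2s)$. Thus, for $s\ge4$,
$$a(s)=\mathbb E_{z\sim\mathcal N(0,sI)}\frac{(\int he_z\,d\pi)^2}{\int e_z\,d\pi}\le e^{\mathbb E\|X\|^2/2s}\iint h(x)h(x')\,e^{x\cdot x'/s}\,d\pi(x)\,d\pi(x').$$
The Taylor terms of $e^{x\cdot x'/s}$ of order at most $k$ integrate to zero, so $a(s)=O(s^{-k-1})$ as $s\to\infty$. By convexity, the slope of $\log a$ with respect to $\log(1+s)$ is then at most $-(k+1)$ everywhere. Since $a\le\|h\|^2$ near $s=0$, the claim follows. ∎

**Proof of Proposition 2.** Let $d=2^D$, and let $\mu_\pm$ be uniform on $\{x\in\{-1,1\}^d:\prod_ix_i=\pm1\}$. Under either measure, any $d-1$ coordinates are uniform, which gives the alignment. Both measures are at most twice the uniform measure on the cube, so Hoeffding's inequality gives the tail bound. The function
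$$\sigma_\times(u,v)=\max\{\min(u,v),\min(-u,-v)\}=\operatorname{sign}(uv)\min(|u|,|v|)$$
is an admissible gate. A binary tree of these gates of depth $D$ computes $\prod_ix_i$ on the cube. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

We use four known facts.

- **(F1)** For $\|a\|\le1$ and $p\ge1$, $\|a\cdot x\|_{L^p(\pi)}\le C\sqrt p$. This is subgaussian concentration for strongly log-concave measures.
- **(F2)** A polynomial $q$ of degree at most $k$ satisfies $\|q\|_{L^4(\pi)}\le C^k\|q\|_{L^2(\pi)}$ (Bourgain, 1991; see Bizeul and Klartag, 2025, Proposition 2.3).
- **(F3)** A $1$-Lipschitz function on $[-R,R]$ is uniformly within $CR/m$ of a polynomial of degree at most $m$ (Jackson). A polynomial of degree at most $k$ bounded by $1$ on $[-R,R]$ is bounded by $(2|u|/R)^k$ for $|u|\ge R$ (Chebyshev).
- **(F4)** Majority on $n$ bits has an AND/OR formula with $O(n^{5.3})$ leaves (Valiant, 1984). By fixing padding bits, so does every nonconstant function of the form "more than $\theta$ of the $n$ bits equal one".

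**Reduction to one class.** We may assume $0<\rho_N(\nu\|\mu)<\infty$. Restrict both measures to one label and divide $\nu$ by $\rho_N(\nu\|\mu)$. This gives measures on $\mathbb R^d$, still called $\mu$ and $\nu$, with $\mu\le e^\kappa\pi$ and
$$\int q^2d\nu\le\int q^2d\mu\le e^\kappa\int q^2d\pi\qquad(\deg q\le N/2).\tag{1}$$
In particular, $\nu(\mathbb R^d)\le\mu(\mathbb R^d)\le1$. Since $e^{-w}\le\delta/|\mathcal Y|$, the theorem follows by summing over labels once we show
$$\nu(f>t+\Delta)\le\mu(f>t)+e^{-w}.\tag{2}$$

Set
$$k=\lfloor N/4\rfloor,\quad\Delta_0=\frac{C_1w}{\sqrt k},\quad s=\frac{C_1w}k,\quad p=\lceil3w\rceil,\quad\zeta=N^{-2},\quad B=N^3,\quad r=N^7,$$
where $C_1$ is a large universal constant fixed at the end. The hypothesis $N\ge Cw$ lets us assume that $N$ is large, $w\ge2$, $s\le1$, $\Delta_0\le\sqrt k$ and $2p\le N$. We will use
$$\Delta_0^2/s=\Delta_0\sqrt k=C_1w,\qquad(1+s)^{-k/2}\le e^{-C_1w/4}.\tag{3}$$

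**Step 1: removing the width.** Let $\mathcal G_0$ consist of the functions $\mathrm{clip}_{[-B,B]}(a\cdot x)+b$ with $\|a\|\le1$. Let $\mathcal G_{l+1}$ consist of the averages $b+\frac1r\sum_{j=1}^rg_j$ and the gates $\sigma(g_1,g_2)$, with $g_j\in\mathcal G_l$. These classes are closed under negation and addition of constants. By induction, each $g\in\mathcal G_l$ satisfies
$$|g-g(0)|\le B,\qquad|g(x)-g(z)|\le\max_a|a\cdot(x-z)|,\tag{4}$$
where the maximum runs over at most $r^l$ vectors of norm at most one.

**Lemma 1 (sparsification).** Let $\omega=\mu+\nu$. Every $f\in\mathcal F_D$ satisfies $\|f-f(0)\|_{L^p(\omega)}\le2\sqrt N$, and there is $g\in\mathcal G_D$ with $\omega(|f-g|>3/N)\le e^{-3w}$.

*Proof.* All norms are taken under $\omega$. By (1), (F1) and $p\ge\kappa$, both $\|a\cdot x\|_p$ and $\|a\cdot x\|_{2p}$ are at most $C\sqrt p\le\sqrt N$. A gate satisfies
$$|\sigma(u)-\sigma(u')|^p\le|u_1-u_1'|^p+|u_2-u_2'|^p.\tag{5}$$
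Using Minkowski's inequality for sums and (5) for gates, we get $\|f-f(0)\|_p\le2^{l/p}\sqrt N$ on $\mathcal F_l$. Since $D\le p$, the first claim follows.

We now show by induction on $l\le D$ that each $f\in\mathcal F_l$ has an approximant $g\in\mathcal G_l$ with $\|f-g\|_p\le2^{l/p}(l+1)\zeta$.

For $l=0$, clipping changes $u=a\cdot x$ by at most $u^2/B$, and $\|u^2/B\|_p\le N/B=\zeta$. For a gate, the inductive step follows from (5).

For a sum, we may assume $v_j\ge0$ and $\sum_jv_j=1$, by changing signs and including the zero function. Draw $J_1,\dots,J_r$ independently from $v$, and let
$$\hat f=f(0)+\frac1r\sum_{i=1}^r\big(f_{J_i}-f_{J_i}(0)\big).$$
Symmetrization and Khintchine's inequality give, for every $x$,
$$\mathbb E|\hat f(x)-f(x)|^p\le\big(2\sqrt{p/r}\big)^p\sum_jv_j|f_j(x)-f_j(0)|^p.$$
Integrating in $x$, some draw satisfies $\|\hat f-f\|_p\le4\sqrt{pN/r}\le\zeta$. Replacing each function $f_{J_i}$ by its approximant, and keeping the constants, completes the induction.

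Thus $\|f-g\|_p\le2(D+1)\zeta\le1/N$, and Markov's inequality finishes the proof. ∎

**Step 2: leakage.** Let $U=\Pi_kP_s$. This operator maps $L^2(\pi_s)$ to polynomials of degree at most $k$, and $U1=1$. Polynomials are defined everywhere, so they can be integrated against $\nu$. For Borel sets $A,E\subseteq\mathbb R^d$, define
$$\mathrm{leak}(A,E)=\sup\Big\{\int_A(U\varphi)^2\,d\nu:\ \|\varphi\|_{L^2(\pi_s)}\le1,\ \varphi=0\text{ outside }E\Big\}.$$
This quantity is monotone in both sets.

**Lemma 2 (subadditivity).** Leakage is subadditive under unions in each argument. Moreover, let $F$ be an AND/OR formula with $M$ leaves, whose $j$-th variable is assigned a pair $(A_j,E_j)$ of leakage at most $\eta$. Put
$$A_F=\{x:F((\mathbf 1\{x\in A_j\})_j)=1\},\qquad E_F=\{z:F((\mathbf 1\{z\notin E_j\})_j)=0\}.$$
Then $\mathrm{leak}(A_F,E_F)\le M\eta$.

*Proof.* Subadditivity in $A$ is immediate. If $\varphi$ is supported in $E_1\cup E_2$, write $\varphi=\varphi_1+\varphi_2$ with disjoint supports inside $E_1$ and $E_2$. By Cauchy–Schwarz,
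$$\|\mathbf 1_AU\varphi\|_{L^2(\nu)}\le\sum_{i}\mathrm{leak}(A,E_i)^{1/2}\|\varphi_i\|\le\Big(\sum_i\mathrm{leak}(A,E_i)\Big)^{1/2}\|\varphi\|.$$
An OR gate takes the union of its children's sets $A$ and the intersection of their sets $E$. An AND gate does the reverse. In both cases, the leakage is at most the sum of the children's leakages. ∎

For a function $g$ and $\theta>0$, write
$$\mathrm{leak}_\theta(g)=\sup_t\,\mathrm{leak}(\{g>t+\theta\},\{g\le t\}).$$

**Lemma 3 (first layer).** Every $g\in\mathcal G_0$ satisfies $\mathrm{leak}_{\Delta_0}(g)\le Ce^{\kappa-cC_1w}$, with $C,c$ independent of $C_1$.

*Proof.* Take $b=0$ and write $u=a\cdot x$. If $t\notin[-B,B)$, one of the two sets is empty. Otherwise $\{g\le t\}=\{u\le t\}$ and $\{g>t+\Delta_0\}\subseteq\{u>t+\Delta_0\}$.

Let $\varphi$ have norm at most one and be supported in $\{z:a\cdot z\le t\}$. Put $q=U\varphi$, so that $\|q\|_{L^2(\pi)}\le1$. If $a\cdot x>t+\Delta_0/2$, then Cauchy–Schwarz and the Gaussian tail bound give
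$$(P_s\varphi(x))^2\le e^{-\Delta_0^2/8s}P_s(\varphi^2)(x).$$
Together with Proposition 1 and (3), this yields
$$\|q\,\mathbf 1\{u>t+\Delta_0/2\}\|_{L^2(\pi)}\le2e^{-C_1w/16}.\tag{6}$$

To pass from $\pi$ to $\nu$, we bound the indicator by a sum of squares. Let $R=C_2\sqrt k$, where the universal constant $C_2\ge1$ is large enough that (F1) and (F2) give
$$\int q^2(2u/R)^{2k}d\pi\le\|q\|_{L^4(\pi)}^2\big(2\|u\|_{L^{4k}(\pi)}/R\big)^{2k}\le e^{-k}\le e^{-C_1w}.\tag{7}$$

Apply (F3) to the ramp that rises from $1/8$ at $t+\Delta_0/2$ to $7/8$ at $t+\Delta_0$. For $m=\lceil CR/\Delta_0\rceil$, we obtain a polynomial $\psi_0$ of degree at most $m$ within $1/8$ of the ramp on $[-R,R]$. Let $j=\lfloor k/m\rfloor$, and compose $\psi_0$ with the polynomial $v\mapsto\Pr[\mathrm{Bin}(j,v)\ge j/2]$. The result $\psi$ has degree at most $k$. On $[-R,R]$ it satisfies:

- $0\le\psi\le1$;
- $\psi(u)\ge1/2$ for $u\ge t+\Delta_0$;
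- $\psi(u)\le e^{-j/8}\le2e^{-cC_1w}$ for $u\le t+\Delta_0/2$, by Hoeffding's inequality.

Using (F3) outside $[-R,R]$, we get for all real $u$
$$\mathbf 1\{u>t+\Delta_0\}\le4\psi(u)^2+(u/R)^{2k}\le16e^{-2cC_1w}+4\cdot\mathbf 1\{u>t+\Delta_0/2\}+5(2u/R)^{2k}.$$
The polynomials $q\psi(u)$ and $q\,(u/R)^k$ have degree at most $2k\le N/2$. By (1), (6) and (7),
$$\int_{u>t+\Delta_0}q^2\,d\nu\le e^\kappa\int q^2\big(4\psi(u)^2+(u/R)^{2k}\big)\,d\pi\le Ce^{\kappa-cC_1w}.\qquad∎$$

**Step 3: propagation through the layers.**

**Lemma 4 (one layer).** Let $0<\theta\le B$. If $\mathrm{leak}_\theta\le\eta$ on $\mathcal G_l$, then $\mathrm{leak}_{\theta+\zeta}\le N^{70}\eta$ on $\mathcal G_{l+1}$.

*Proof.* Fix $g\in\mathcal G_{l+1}$ and $t$, and put $A=\{g>t+\theta+\zeta\}$ and $E=\{g\le t\}$.

*Gates.* Let $g=\sigma(g_1,g_2)$. By (4), we can split $E$ into at most $(2B/\zeta+1)^2$ nonempty cells, on each of which $g_1$ and $g_2$ vary by at most $\zeta$. Fix a cell $E'$ and a point $z'\in E'$.

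If $x\in A$, then $g(x)-g(z')>\theta+\zeta$. Hence one of the four functions $g'\in\{\pm g_1,\pm g_2\}$ satisfies $g'(x)>g'(z')+\zeta+\theta$. On the other hand, $E'\subseteq\{g'\le g'(z')+\zeta\}$ for each of the four. Lemma 2 gives $\mathrm{leak}(A,E')\le4\eta$. Summing over cells,
$$\mathrm{leak}(A,E)\le4(2N^5+1)^2\eta\le N^{70}\eta.$$

*Averages.* After adding constants, we may assume $g=\frac1r\sum_jg_j$ with $|g_j|\le B$. Let $i_0=2B/\zeta=2N^5$. For $j\le r$ and integers $|i|\le i_0$, the pair
$$A_{ji}=\{g_j>i\zeta+\theta\},\qquad E_{ji}=\{g_j\le i\zeta\}$$
has leakage at most $\eta$. For $|u|\le2B$, exactly $\lceil u/\zeta\rceil+i_0$ of these integers $i$ satisfy $i\zeta<u$. Therefore, for $x\in A$ and $z\in E$,
$$\#\{(j,i):x\in A_{ji}\}=\sum_j\Big(\Big\lceil\frac{g_j(x)-\theta}\zeta\Big\rceil+i_0\Big)>r\Big(\frac t\zeta+1+i_0\Big),$$
$$\#\{(j,i):z\notin E_{ji}\}=\sum_j\Big(\Big\lceil\frac{g_j(z)}\zeta\Big\rceil+i_0\Big)<r\Big(\frac t\zeta+1+i_0\Big).$$
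So $A\subseteq A_F$ and $E\subseteq E_F$ for a threshold function $F$ on at most $5N^{12}$ bits. If $F$ is constant, then $A$ or $E$ is empty. Otherwise (F4) gives a formula for $F$ with at most $N^{70}$ leaves, and Lemma 2 applies. ∎

**Step 4: conclusion.** Take $g\in\mathcal G_D$ from Lemma 1. For $t'\in\mathbb R$, put
$$E=\{g\le t'+\Delta_0\},\qquad A=\{g>t'+2\Delta_0+D\zeta\}.$$
Since $D\log N+\kappa\le w$, we can fix $C_1$ so large that the following three bounds hold:
$$\mathrm{leak}(A,E)\le N^{70D}Ce^{\kappa-cC_1w}\le e^{-6w},$$
$$\|(U-P_s)\mathbf 1_{E^c}\|_{L^2(\mu)}\le e^{\kappa/2-C_1w/4}\le e^{-3w},$$
$$\sup_x\Pr\big[g(x+\sqrt s\,G)-g(x)>\Delta_0\big]\le2r^De^{-C_1w/2}\le e^{-6w}.$$
The first uses Lemmas 3 and 4, the second uses Proposition 1 and (3), and the third uses (3) and (4).

Write $m_0=\mu(g>t')$. The third bound gives
$$\|P_s\mathbf 1_{E^c}\|^2_{L^2(\mu)}\le\int P_s\mathbf 1_{E^c}\,d\mu\le m_0+e^{-6w}.$$
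Now use the polynomial identity $1=U\mathbf 1_E+U\mathbf 1_{E^c}$ and the first inequality in (1):
$$\sqrt{\nu(A)}\le\|\mathbf 1_AU\mathbf 1_E\|_{L^2(\nu)}+\|U\mathbf 1_{E^c}\|_{L^2(\mu)}\le\sqrt{m_0}+3e^{-3w}.$$
Hence $\nu(A)\le\mu(g>t')+15e^{-3w}$. Taking $t'=t+3/N$ and applying Lemma 1, we obtain
$$\nu\big(f>t+2\Delta_0+D\zeta+6/N\big)\le\mu(f>t)+16e^{-3w}.$$
The shift is at most $Cw/\sqrt N$ and $16e^{-3w}\le e^{-w}$, which proves (2). ∎

### B.2 Proof of Theorem 2

Let $n=\lfloor D/(2\log_2D)\rfloor$, and choose $D_0$ so that $n\ge50$. We work in $\mathbb R^n$. Any further coordinates are independent standard Gaussians under both measures.

**The lattice.** By Bertrand's postulate, there is a prime $p\in[n!/800,\,n!/400]$. Let $R=n^{3/2}/100<p$. Comparing volumes, the number of integer vectors of norm at most $R$ is at most
$$\big((R+\sqrt n/2)\sqrt{2\pi e/n}\big)^n\le(n/12)^n<p.$$
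Each nonzero such vector is orthogonal modulo $p$ to a uniform $v\in\{0,\dots,p-1\}^n$ with probability $1/p$. We can therefore fix $v$ so that none of them is.

Put $\Omega=10\sqrt N$, $\alpha=2\pi R/\Omega$ and
$$\Lambda=\alpha(\mathbb Z^n+\mathbb Z\,v/p).$$
This lattice has covolume $\alpha^n/p$. Its frequency lattice is
$$\Xi=\frac{2\pi}\alpha\{m\in\mathbb Z^n:m\cdot v\equiv0\bmod p\},$$
whose nonzero vectors are longer than $\Omega$. By packing, $\Xi$ has at most $(2j+3)^n$ points of norm below $(j+1)\Omega$. Since $n\le N$,
$$\sum_{\xi\in\Xi\setminus0}e^{-\|\xi\|^2/4}\le\sum_{j\ge1}(2j+3)^ne^{-25j^2N}\le e^{-12N}.\tag{8}$$

**The target.** Let $\phi$ be the standard Gaussian density, and put
$$\nu_0=\frac{\alpha^n}p\sum_{z\in\Lambda}\phi(z)\,\delta_z.$$
For a polynomial $q$ of degree at most $N$, the Hermite expansion and Cauchy–Schwarz give
$$|\mathbb E\,q(G)e^{i\xi\cdot G}|\le\|q\|_2\,e^{-\|\xi\|^2/2}\Big(\sum_{j\le N}\frac{\|\xi\|^{2j}}{j!}\Big)^{1/2}\le\|q\|_2\,2^{N/2}e^{-\|\xi\|^2/4}.$$
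Gaussian hypercontractivity gives $\|q\|_4\le3^{N/2}\|q\|_2$, and Hölder's inequality then gives $\|q\|_2\le3^N\|q\|_1$. By Poisson summation and (8),
$$\Big|\int q\,d(\gamma_n-\nu_0)\Big|\le(3\sqrt2)^Ne^{-12N}\|q\|_1\le10^{-3}\|q\|_1.$$
By the Hahn–Banach theorem, there is a function $\psi$ with $|\psi|\le10^{-3}$ such that $\int q\psi\,d\gamma_n=\int q\,d(\gamma_n-\nu_0)$ for all these $q$. Define
$$\nu=0.995\,\nu_0+(0.005+0.995\,\psi)\,\gamma_n.$$
This measure is nonnegative and has exactly the Gaussian moments of orders $0,\dots,N$. It also satisfies $\nu(\Lambda)\ge0.994$.

**The network.** Let
$$f_0(x)=\frac\alpha{\sqrt n}\ \min_{0\le j<p}\ \max_{I\subseteq[n]}\ \mathrm{dist}\Big(\sum_{i\in I}\Big(\frac{x_i}\alpha-\frac{jv_i}p\Big),\ \mathbb Z\Big).$$
With the factor $\alpha/\sqrt n$, each distance is a $1$-Lipschitz function of $n^{-1/2}\sum_{i\in I}x_i\in\mathcal F_0$. Choose $c$ so that
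$$\Delta\le\frac\alpha{4\sqrt n}=\frac{\pi n}{2000\sqrt N},$$
and set $f=\min(f_0,\Delta)$. Using binary trees for the maximum and minimum, $f$ has depth at most $2+n+\lceil\log_2p\rceil\le2n\log_2n\le D$. It vanishes on $\Lambda$, so $\nu(f=0)\ge0.994$.

Suppose $f_0(x)<\Delta$. Then for some $j$, all subset sums of $u=x/\alpha-jv/p$ are at distance less than $1/4$ from $\mathbb Z$. Reduce $u$ modulo $\mathbb Z^n$ so that $|u_i|<1/4$, and add its positive coordinates one at a time. If a partial sum is below $1/4$, the next is below $1/2$, and therefore again below $1/4$. The same holds for the negative coordinates, so $\|u\|_1<1/2$.

Thus $\{f<\Delta\}\subseteq\Lambda+\alpha O$, where $O$ is the $\ell_1$ ball of radius $1/2$, whose volume is $1/n!$. By Poisson summation and (8),
$$\gamma_n(f<\Delta)\le\int_{\alpha O}\sum_{z\in\Lambda}\phi(z+u)\,du\le\frac p{n!}\sum_{\xi\in\Xi}e^{-\|\xi\|^2/2}\le\frac1{200}.$$

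For the last claim, reduce the constant inside each distance modulo $1$. Then replace $\mathrm{dist}(u,\mathbb Z)$ by $\min_{|m|\le C\sqrt N}\max(u-m,m-u)$, where $m$ ranges over integers. This uses $O(\log N)$ more levels and can only increase $f$. It leaves $f$ unchanged on $\{\|x\|^2\le1000n\}$, and this set has $\nu$-probability at least $0.999$ because $\mathbb E_\nu\|x\|^2=n$. ∎

### B.3 Proof of Theorem 3

**(i)** Choose an even $N=\tilde O(D^2/\varepsilon^2)$ for which Theorem 1, with $\mu=\gamma_d$ and $\delta=\varepsilon/10$, gives $\Delta\le\varepsilon/10$. Let $\nu'$ be the restriction of $\nu$ to the ball of radius $R=\sqrt{100d/\varepsilon}$. Let $H(x)$ list the orthonormal Hermite polynomials of degree at most $N/2$. There are at most $(d+1)^N$ of them, and each is bounded by $(R+N)^N$ on the ball.

Estimate $\nu'(\mathbb R^d)$ within $\varepsilon/100$, and estimate $\int HH^\top d\nu'$ within $\varepsilon/100$ in operator norm. The time, number of queries and inverse tolerance are $(dN/\varepsilon)^{O(N)}$. Accept if the estimated mass is at least $1-\varepsilon/50$ and the estimated top eigenvalue is at most $1+\varepsilon/100$.

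The Gaussian is accepted. Conversely, acceptance implies $\nu'(\mathbb R^d)\ge1-3\varepsilon/100$ and $\rho_N(\nu'\|\gamma_d)\le1+\varepsilon/50$. Integrating Theorem 1 over $t\in[0,1]$ gives
$$\mathbb E_\nu f\le\frac{3\varepsilon}{100}+\Delta+\Big(1+\frac\varepsilon{50}\Big)(\mathbb E_{\gamma_d}f+\delta)\le\mathbb E_{\gamma_d}f+\varepsilon.$$
The same bound applies to $1-f$.

**(ii)** Let $N=\lfloor c(D/(\varepsilon\log D))^2\rfloor$, with $c$ so small that Theorem 2 gives $\Delta\ge2\varepsilon$. For large $D_0$ we have $N\ge D$. Take $\nu$ and $f$ on $\mathbb R^n$ from its proof, and clip $f$ at $2\varepsilon$ instead of $\Delta$. The two expectations then differ by at least $1.9\varepsilon$.

Apply the Ornstein–Uhlenbeck semigroup to $\nu$ for a short time. This preserves the alignment and keeps the gap above $\varepsilon$. By reversibility, the lattice part now has a density with respect to $\gamma_n$ that is a periodized Gaussian, and hence bounded. The other part also has bounded density. Write the total density as $1+g$. Then $g\in L^2(\gamma_n)$ has no Hermite components of degree at most $N$.

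For $V\in\mathbb R^{n\times d}$ with orthonormal rows, let $\nu_V=(1+g(Vx))\gamma_d$. Since $f(Vx)\in\mathcal F_D$, a certifier must reject every $\nu_V$. For large $d$, concentration on the sphere and a union bound give $M=\lfloor e^{\sqrt d/5}\rfloor$ such matrices with $\|VW^\top\|_{\rm op}\le nd^{-1/4}$ for all distinct $V,W$. The correlation between the degree-$j$ Hermite components is given by $(VW^\top)^{\otimes j}$. Therefore
$$|\langle g\circ V,g\circ W\rangle_{\gamma_d}|\le\beta:=(nd^{-1/4})^{N+1}\|g\|_2^2.$$

Suppose $\tau^2\ge2\beta$, and let a query $Q$ satisfy $|\langle Q,g\circ V\rangle|>\tau$ for $m$ of the matrices. With suitable signs,
$$m^2\tau^2\le\Big\|\sum\pm\,g\circ V\Big\|_2^2\le m\|g\|_2^2+m^2\beta,$$
so $m\le\|g\|_2^2/\beta\le d^N$.

Answering a query with its Gaussian expectation is thus valid for all but $d^N$ of the targets. Averaging over a uniformly chosen $V$, a certifier needs at least $M/(3d^N)\ge e^{c\sqrt d}$ queries. In the remaining case, $\tau<\sqrt{2\beta}\le d^{-N/8}$ for large $d$. ∎

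## C Proof of Corollaries

We first integrate Theorem 1, taking $\delta=1/N$. Work within one class, with the normalization (1), and let $W=6\sqrt N$. The difference $\nu(f>t+\Delta)-\mu(f>t)$ is at most:

- $e^{-w}$ if $|t-f(0)|\le W$, by (2);
- $\nu(f>t)$ if $t>f(0)+W$;
- $\mu(f\le t)$ if $t<f(0)-W$, because $\nu(\mathbb R^d)\le\mu(\mathbb R^d)$.

By Lemma 1, the last two ranges together contribute at most
$$\int(|f-f(0)|-W)_+\,d\omega\le W^{1-p}(2\sqrt N)^p\le We^{-w}.$$
Now sum over classes and use $e^{-w}\le N^{-2}/|\mathcal Y|$. For the original measures and any finite $\rho\ge\rho_N(\nu\|\mu)$, we get
$$\int_{\mathbb R}\big[\rho^{-1}\nu(f>t+\Delta)-\mu(f>t)\big]_+\,dt\le18N^{-3/2}\le\Delta.\tag{9}$$

**Proof of Corollary 1.** The mixture $\mu=\sum_i\alpha_i\mu_i$ satisfies Assumption 1, and $1\le\rho_N(\nu\|\mu)\le\rho$.

The functions $\lambda^{-1}\log(e^{\lambda u}+e^{\lambda v})$, $\max(u,v)$ and $(u-v)/2$ are admissible gates. Hence $\ell(h(x),y)/(2\lambda)$ and $-\mathrm{mar}_h/(2\lambda)$ lie in $\mathcal F_{D'}$, where $D'=D+\lceil\log_2|\mathcal Y|\rceil+1$. At this depth, $\Delta\le C\bar w/\sqrt N$, so we may assume $4\lambda\Delta\le\varepsilon_N$.

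For $f=\ell/(2\lambda)\ge0$, inequality (9) gives
$$\mathbb E_\nu f\le\Delta+\int_0^\infty\nu(f>t+\Delta)\,dt\le\rho\,(\mathbb E_\mu f+2\Delta).$$
This is the first bound. The second is Theorem 1 applied to $f=-\mathrm{mar}_h/(2\lambda)$ at $t=-2\Delta$. ∎

**Proof of Corollary 2.** Here $\rho=1$, so (9) gives
$$\mathbb E_\nu f-\Delta-\mathbb E_\mu f=\int_{\mathbb R}\big(\nu(f>t+\Delta)-\mu(f>t)\big)\,dt\le\Delta.$$
Apply this to $f$ and $-f$ for the first claim, and to $\pm\ell/(2\lambda)\in\mathcal F_{D'}$ for the second. ∎

**Proof of Corollary 3.** Part (i) combines Corollary 2 with Theorem 2, which gives a gap of at least $0.98\Delta$.

For (ii), it suffices to treat the largest allowed $N$. With suitable constants, this $N$ is at least $D$, and Theorem 2 gives $\Delta\ge2\varepsilon$. Add an independent standard Gaussian coordinate $x_0$ to both domains, and let $y=\operatorname{sign}(x_0)$. The labeled moments factorize, so they still agree. The network $h=\sigma_\times(x_0,f-\varepsilon)\in\mathcal F_{D+1}$ satisfies
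$$yh=\operatorname{sign}(f-\varepsilon)\min(|x_0|,|f-\varepsilon|).$$
For $\varepsilon\le0.01$, this is at least $\varepsilon$ with source probability at least $0.98$. It is negative with target probability at least $0.99$. ∎

## D More Related Work

**Moment and Derivative Matching.** Hemati et al. (2023) and Chen et al. (2025) bound transfer measures by Taylor expansion in the classifier head. Zellinger et al. (2021) derive adaptation bounds from finitely many moments, under smoothness conditions on both densities. Theorem 1 requires no regularity of the target.

**Learning with Distribution Shift.** Gollakota et al. (2023), Klivans et al. (2024) and Chandrasekaran et al. (2024) use moment tests and sandwiching polynomials to certify test error. One-sided spectral comparison of moment matrices appears in Goel et al. (2024). The closest results to ours are those of Chandrasekaran et al. (2025) for Lipschitz networks and Klivans et al. (2026) for low-dimensional concepts. They allow heavier tails, but their degrees are polynomial in the first-layer width or the intrinsic dimension. Layerwise approximation, as in Goel et al. (2017), gives degrees exponential in the depth. For Gaussian polynomial threshold functions, near-optimal orders are obtained in arXiv:2612.47788. The Boolean analogue of our question is whether bounded independence fools circuits (Bazzi, 2009; Braverman, 2010).

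**Tools in the Upper Bound.** Lemma 1 uses Maurey's sampling method (Pisier, 1981), which Barron and Klusowski (2018) applied to deep networks. Lemma 2 is the spectral argument behind formula-size lower bounds (Koutsoupias, 1993; Laplante et al., 2006). The amplified ramp in Lemma 3 follows Diakonikolas et al. (2010). The new step is to apply the formula argument to a polynomial-valued operator between two domains, and to carry it through real-valued layers using Valiant's formulas.

**Tools in the Lower Bounds.** The lattice in Theorem 2 is a rank-one lattice in the sense of Korobov (1959), and its analysis uses the smoothing phenomenon of Micciancio and Regev (2007). Theorem 3(ii) combines this construction with the hidden-subspace method of Diakonikolas et al. (2017, 2021).
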